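# Short Consistency Proofs for Nonparametric Kernel Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs for the $k$-nearest-neighbor estimator of $\int p^{\alpha+1}q^\beta$ introduced by Póczos, Xiong, Sutherland and Schneider. Their $L_2$ consistency theorem follows, in a stronger form, from a Poisson limit and one application of Fatou's lemma. Their unbiasedness theorem reduces to a deterministic statement about averages over balls, and we prove it as stated for $\beta\ge0$. For $\beta<0$ it is false as stated; we give counterexamples and prove a corrected version.

## 1. Introduction

Many kernels and divergences between densities are built from integrals of the form $\int p^{\alpha+1}q^\beta$. Examples include the $L_2$ and Hellinger distances and the Rényi divergences. Póczos et al. [11] estimate these integrals from $k$-nearest-neighbor ($k$-NN) distances, with $k$ fixed, and use the resulting kernels to classify images. They state that the estimator is asymptotically unbiased and $L_2$ consistent.

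The usual analysis starts from the fact that a rescaled $k$-NN ball volume converges weakly to a Gamma variable. The difficulty is to pass from weak convergence to moments. For this step, [11] and its extended version [15] give an outline and refer to the derivations in [10].

In this paper we handle that step with two identities. The first writes the mean of the estimator as a Beta average of one deterministic function, so no tail integrals have to be estimated. The second writes the mean squared error as a quantity with a known limit minus the mean of a nonnegative variable. Fatou's lemma then points in the right direction, and weak convergence is enough.

Section 2 discusses earlier proofs, and Section 3 recalls the estimator and the original claims. We state our theorems in Section 4, give the counterexamples in Section 5, and conclude in Section 6. Appendix A contains the complete proofs.

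## 2. Related Work

Póczos and Schneider [10] treat the case $\alpha+\beta=0$, building on the Gamma limit of Leonenko et al. [7]. Their argument needs a uniform version of the Lebesgue differentiation theorem. We need only the ordinary version, and no continuity of the densities.

Penrose and Yukich [9] give short proofs for the one-sample problem. These invoke a general law of large numbers for stabilizing functionals [8], which requires a moment of higher order than the desired convergence. The hypotheses of [11] do not supply such a moment. We borrow the volume bound (7) from [9], and the empty-region argument in Section 5.2 resembles their Theorem 2.4. Two-point limits such as our Lemma 3 are a standard route to variance bounds [4, 7, 8].

Singh and Póczos [13] obtain rates for fixed-$k$ estimators, and Ryu et al. [12] do so for truncated ones. Both assume Hölder smoothness and control the variance with the Efron–Stein inequality. We obtain no rates, but use neither of these.

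Splitting a $k$-NN volume into a probability mass and an average density is familiar from entropy estimation [3, 5, 13]. Devroye and Györfi [5] control the averages with maximal functions. Indexing balls by their Beta-distributed mass appears in Berrett et al. [2], and Györfi et al. [6] use it for regression together with a shift of the Beta parameter. Our formula (6) adapts these ideas. In place of maximal functions or Stone's cone covering [14] we use Lemma 4, a variable-radius version of the bound for subaveraging operators in Aldaz and Caldera [1].

## 3. Formal Problem Setting

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent i.i.d. samples from laws $P$ and $Q$ on $\mathbb R^d$ with densities $p$ and $q$. Let $\rho_k(i)$ be the distance from $X_i$ to its $k$th nearest neighbor among the other $X_j$, and $\nu_k(i)$ the distance to its $k$th nearest neighbor among the $Y_j$. We write $\mathcal B(x,r)$ for a closed ball, $|A|$ for volume, and $\bar c=|\mathcal B(0,1)|$. Put

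$$\xi_i=(n-1)\,\bar c\,\rho_k^d(i),\qquad \eta_i=m\,\bar c\,\nu_k^d(i),\qquad \kappa_{\alpha,\beta}=\frac{\Gamma(k)^2}{\Gamma(k-\alpha)\Gamma(k-\beta)}.$$

The target and the estimator of [11] are

$$D_{\alpha,\beta}=\int p^\alpha q^\beta\,dP,\qquad \widehat D_{\alpha,\beta}=\frac1n\sum_{i=1}^nT_i,\qquad T_i=\kappa_{\alpha,\beta}\,\xi_i^{-\alpha}\eta_i^{-\beta}.\tag{1}$$

Here $0^0=1$, and $0^\beta=\infty$ for $\beta<0$. Limits are taken as $n,m\to\infty$, with no relation between $n$ and $m$. The letters $c,C$ denote positive constants that depend only on the densities and the fixed parameters.

### 3.1. The Original Statements

In [11] the support $S=\{p>0\}$ is a finite union of bounded convex sets. A density whose exponent ($\alpha$ for $p$, $\beta$ for $q$) is negative is assumed bounded. A density whose exponent is positive is assumed bounded away from zero and uniformly continuous. No density is bounded away from zero on all of $\mathbb R^d$, so we read this condition on the density's support, taken to contain $S$ (see Section 5.3). Under these assumptions, two claims are made.

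- **(U)** If $|\alpha|,|\beta|<k$, then $\mathbb E\widehat D_{\alpha,\beta}\to D_{\alpha,\beta}$.
- **(C)** Let $k\ge2$ and $|\alpha|,|\beta|<(k-1)/2$. Suppose that the estimator is asymptotically unbiased, with a finite target, at both $(\alpha,\beta)$ and $(2\alpha,2\beta)$. Then $\widehat D_{\alpha,\beta}\to D_{\alpha,\beta}$ in $L_2$.

These are Theorems 1 and 2 of [11]. The supposition in (C) is made there in the paragraph introducing Theorem 2.

## 4. Consistency of the Estimator

Call a density *flat* if it lies between two positive constants on $S$.

**Theorem 1 (Asymptotic unbiasedness)** *Let $S$ be a finite union of bounded convex sets, let $\alpha,\beta<k$, and let $p$ be bounded if $\alpha>0$. Then $\mathbb E\widehat D_{\alpha,\beta}\to D_{\alpha,\beta}\in[0,\infty]$ in each of the following cases:*

*(a) $\beta=0$;*

*(b) $\beta>0$, $q$ is bounded on bounded sets, and either $q$ is flat or $\int p^\alpha\,dP<\infty$;*

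*(c) $\beta<0$, at least one of $p,q$ is flat, and*

$$\int\|y\|^\varepsilon\,dQ(y)<\infty\quad\text{for some }\varepsilon>0.\tag{2}$$

A uniformly continuous function is bounded on bounded subsets of its domain. Under the assumptions of Section 3.1, a density with a positive exponent is therefore flat and bounded on bounded sets. So Theorem 1 relates to (U) as follows.

- For $\beta\ge0$, it contains (U).
- For $\beta<0<\alpha$, it adds only (2). Without (2), the estimator has infinite mean at every sample size (Section 5.1).
- For $\beta<0$ and $\alpha\le0$, it also asks that one density be flat. Here (U) can fail even when (2) holds (Section 5.2).

The second claim needs no correction.

**Theorem 2 ($L_2$ consistency)** *Let $p,q$ be arbitrary densities, $k\ge1$, and $\alpha,\beta<k/2$. If $\mathbb E\widehat D_{2\alpha,2\beta}\to D_{2\alpha,2\beta}<\infty$, then*

$$\mathbb E\big[(\widehat D_{\alpha,\beta}-D_{\alpha,\beta})^2\big]\to0.$$

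This contains (C) for all signs of $\alpha$ and $\beta$. It also widens the range of exponents and drops the regularity assumptions. Its unbiasedness hypothesis can be checked with Theorem 1.

## 5. Counterexamples

This section explains the hypotheses of Theorem 1; the proofs of the theorems do not use it. The explicit examples have $d=1$.

### 5.1. Heavy Tails

Let $\beta<0$, and suppose $\mathbb E\widehat D_{\alpha,\beta}<\infty$ for one pair $n,m$. Given $X_1$, the distances $\rho_k(1)$ and $\nu_k(1)$ are independent, so $\mathbb E[\nu_k(1)^{d|\beta|}\mid X_1=x]<\infty$ for some $x$. By Markov's inequality,

$$Q\big(\mathcal B(x,r)^c\big)^m\le\Pr\big(\nu_k(1)>r\mid X_1=x\big)=O(r^{-d|\beta|}).$$

This implies (2), which is therefore necessary for a finite mean.

Now take $p$ uniform on $[0,1]$ and $q(y)=1/\big((e+y)\log^2(e+y)\big)$ for $y\ge0$. The hypotheses of (U) hold and $D_{\alpha,\beta}<\infty$, but (2) fails. Hence (U) is false for every pair of exponents with $\beta<0$.

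### 5.2. Narrow Spikes

Let $\beta<0$ and $\alpha\le0$. Set $a=|\alpha|$ if $\alpha<0$, and $a=|\beta|$ if $\alpha=0$. For $j\ge1$ let $I_j=(2^{-j},2^{1-j}]$ and $\delta_j=\frac12j^{-3/a}$, and let $J_j$ be the interval concentric with $I_j$ of length $\delta_j|I_j|$.

Let $f$ be the density on $(0,1]$ proportional to $1$ on each $J_j$ and to $\delta_j$ on each $I_j\setminus J_j$. Let $g=1+\sum_j\mathbf 1_{J_j}/(j^2|J_j|)$. Then $f$ is bounded, $g$ is integrable on $(0,1]$, and

$$\int_0^1 f^{1-a}g\le C\sum_j\big(2^{-j}j^3+j^{-2}\big)<\infty.\tag{3}$$

Draw $\ell_j=\lceil1/|J_j|\rceil$ points from $f$, and let $R_j(x)$ be the $k$-NN distance from $x$ to these points. Since $\int_{I_j}f\le C|J_j|$, for large $j$ they all miss $I_j$ with probability at least $c$. On that event $\ell_jR_j\ge1/(4\delta_j)$ throughout $J_j$. Therefore

$$\int_0^1 f(x)g(x)\,\mathbb E\big[(\ell_jR_j(x))^a\big]\,dx\ge c\,j^{-2}\delta_j^{-a}\ge cj.\tag{4}$$

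If $\alpha=0$, take $q=f$ and $p\propto fg$. Then (4) gives $\mathbb E\widehat D_{\alpha,\beta}\ge cj$ at $m=\ell_j$, for every $n$.

If $\alpha<0$, take $p=f$ and $q\propto g^{1/\beta}$ on $(0,1]$; both are bounded. Lemma 3 and Fatou's lemma give $\liminf_m\mathbb E[\eta_1^{-\beta}\mid X_1=x]\ge c\,g(x)$ almost everywhere. By Fatou's lemma again and (4), $\liminf_m\mathbb E\widehat D_{\alpha,\beta}\ge cj$ at $n=\ell_j+1$.

In both cases (2) and the hypotheses of (U) hold, and $D_{\alpha,\beta}<\infty$ by (3). Yet the means diverge along a sequence with $n,m\to\infty$.

### 5.3. Mismatched Supports

For $\beta>0$ we read the lower bound on $q$ as holding throughout $S$. If $\alpha\ge-1$ the reading is immaterial, since $\int p^\alpha dP<\infty$ and Theorem 1(b) applies anyway.

If $\alpha<-1$, the reading is needed. Take $p(x)\propto x^{-1/(1+\alpha)}$ on $(0,1]$ and $q$ uniform on $[\frac12,1]$, so that $D_{\alpha,\beta}<\infty=D_{\alpha,0}$. Since $\nu_k(i)\le1$, we have $\widehat D_{\alpha,\beta}\ge c\,m^{-\beta}\widehat D_{\alpha,0}$. By Theorem 1(a), the mean tends to infinity with $n$ for each fixed $m$.

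## 6. Discussion and Conclusion

We proved the $L_2$ consistency theorem of [11] in full, and its unbiasedness theorem for every pair of exponents at which it is true. For $\beta<0<\alpha$ and a finite target, the added moment condition is necessary and sufficient. For $\beta<0$ and $\alpha\le0$, some further condition is needed; flatness of one density is sufficient, but we do not claim it is necessary. The proofs use no uniform differentiation, stabilization theory, maximal inequality or Efron–Stein bound.

## References

[1] J. M. Aldaz and A. Caldera. Boundedness properties of modified averaging operators and geometrically doubling metric spaces. arXiv:2403.10445, 2024.

[2] T. B. Berrett, R. J. Samworth, and M. Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. *Annals of Statistics*, 47:288–318, 2019.

[3] G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method*. Springer, 2015.

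[4] A. Bulinski and D. Dimitrov. Statistical estimation of the Kullback–Leibler divergence. arXiv:1907.00196, 2019.

[5] L. Devroye and L. Györfi. On the consistency of the Kozachenko–Leonenko entropy estimate. arXiv:2102.12952, 2021.

[6] L. Györfi, V. G. Pestov, H. Walk, and R. Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.

[7] N. Leonenko, L. Pronzato, and V. Savani. A class of Rényi information estimators for multidimensional densities. *Annals of Statistics*, 36:2153–2182, 2008. Correction, 38:3837–3838, 2010.

[8] M. D. Penrose and J. E. Yukich. Weak laws of large numbers in geometric probability. *Annals of Applied Probability*, 13:277–303, 2003.

[9] M. D. Penrose and J. E. Yukich. Laws of large numbers and nearest neighbor distances. arXiv:0911.0331, 2009.

[10] B. Póczos and J. Schneider. On the estimation of $\alpha$-divergences. In *AISTATS*, 2011.

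[11] B. Póczos, L. Xiong, D. J. Sutherland, and J. Schneider. Nonparametric kernel estimators for image classification. In *CVPR*, 2012.

[12] J. J. Ryu, S. Ganguly, Y.-H. Kim, Y.-K. Noh, and D. D. Lee. Nearest neighbor density functional estimation from inverse Laplace transform. arXiv:1805.08342, 2018.

[13] S. Singh and B. Póczos. Finite-sample analysis of fixed-$k$ nearest neighbor density functional estimators. In *NIPS*, 2016.

[14] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5:595–620, 1977.

[15] D. J. Sutherland, L. Xiong, B. Póczos, and J. Schneider. Kernels on sample sets via nonparametric divergence estimates. arXiv:1202.0302, 2012.

## A. Supplementary Material

We use three textbook convergence theorems.

- *Lebesgue:* for almost every $x$, the average of a density $f$ over $\mathcal B(x,r)$ tends to $f(x)<\infty$ as $r\to0$. We call such an $x$ a Lebesgue point.
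- *Fatou:* if $W_j\ge0$ and $W_j\to W$ in distribution, then $\liminf\mathbb EW_j\ge\mathbb EW$.
- *Vitali:* on a probability space, almost everywhere convergence and uniform integrability imply convergence of the integrals.

### A.1. Two Lemmas on Balls

**Lemma 3 (Two-point limit)** *For $P\otimes P$-almost every $(x_1,x_2)$, conditionally on $X_1=x_1$ and $X_2=x_2$,*

$$(\xi_i,\eta_i)_{i=1,2}\to\big(G_i/p(x_i),\;G_i'/q(x_i)\big)_{i=1,2}$$

*in distribution. Here $G_1,G_2,G_1',G_2'$ are independent $\mathrm{Gamma}(k,1)$ variables, and $G_i'/0=\infty$.*

*Proof.* Let $x_1\ne x_2$ be Lebesgue points of both densities, and fix $s_1,s_2>0$. We have $\xi_i>s_i$ exactly when the ball of volume $s_i/(n-1)$ about $x_i$ contains fewer than $k$ of the other $X_j$. For large $n$ the two balls are disjoint. Their counts are then multinomial with means tending to $s_ip(x_i)$, so they converge to independent Poisson variables. As $\Pr(\mathrm{Poisson}(\lambda)<k)=\Pr(G_1>\lambda)$, this gives the limit of $(\xi_1,\xi_2)$. The same argument applies to $(\eta_1,\eta_2)$, and the two pairs are conditionally independent. ∎

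For a 1-Lipschitz function $r:\mathbb R^d\to(0,\infty)$, define

$$K_r(x,z)=\frac{\mathbf 1\{\|x-z\|\le r(x)/3\}}{P(\mathcal B(x,r(x)))},\qquad K_rg(x)=\int K_r(x,z)\,g(z)\,dP(z).$$

The denominator is positive for $P$-almost every $x$, and clearly $K_r1\le1$.

**Lemma 4 (Averaging)** *We have $\int K_r(x,z)\,dP(x)\le1$ for every $z$. For each nonnegative $g\in L_1(P)$, the family $\{K_rg\}_r$ is uniformly integrable under $P$.*

*Proof.* Put $B_z=\mathcal B(z,r(z)/2)$. If $\|x-z\|\le r(x)/3$, then $\frac23r(x)\le r(z)\le\frac43r(x)$, and so

$$x\in B_z\subseteq\mathcal B(x,r(x)).$$

Thus $K_r(\cdot,z)$ vanishes outside $B_z$ and is at most $1/P(B_z)$ on it, which proves the first claim. For $L>0$ we have $K_rg\le L+K_r[(g-L)_+]$. Tonelli's theorem now gives $\int(K_rg-L)_+\,dP\le\int(g-L)_+\,dP$. The right side does not depend on $r$ and tends to $0$ as $L\to\infty$. ∎

### A.2. Proof of Theorem 1

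**An exact formula for the mean.** For a density $f$ and $0<t<1$, let $r_t^f(x)$ be the least radius at which the ball about $x$ has $f$-mass $t$. It is positive, and it is 1-Lipschitz in $x$ because $\mathcal B(x,r)\subseteq\mathcal B(y,r+\|x-y\|)$. The average of $f$ over this ball is

$$f_t(x)=\frac{t}{\bar c\,r_t^f(x)^d}.$$

At a Lebesgue point, $f_t(x)\to f(x)$ as $t\to0$. Indeed, either the radius tends to zero, or $f$ vanishes almost everywhere near $x$ and $f_t(x)\to0=f(x)$.

Let $N=d|\beta|/\varepsilon$ in case (c), and $N=0$ otherwise. For $0<u,v<1$ define

$$h(u,v)=\int p_u^\alpha\cdot(1-v)^Nq_v^\beta\;dP.\tag{5}$$

The map $t\mapsto r^f_t(x)$ is the quantile function of the distance from $x$ to a point drawn from $f$. Hence, given $X_1=x$, the pair $(\rho_k(1),\nu_k(1))$ has the law of $(r_U^p(x),r_V^q(x))$, where $U\sim\mathrm{Beta}(k,n-k)$ and $V\sim\mathrm{Beta}(k,m-k+1)$ are independent uniform order statistics. Their laws do not depend on $x$, so for $m\ge k+N$,

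$$\mathbb E\widehat D_{\alpha,\beta}=\frac{\kappa_{\alpha,\beta}}{(n-1)^\alpha m^\beta}\,\mathbb E\big[U^{-\alpha}V^{-\beta}(1-V)^{-N}h(U,V)\big]=b_{n,m}\,\mathbb E\,h(U',V').\tag{6}$$

The last step absorbs the powers into the Beta densities. Thus $U'\sim\mathrm{Beta}(k-\alpha,n-k)$ and $V'\sim\mathrm{Beta}(k-\beta,m-k+1-N)$ are independent, and

$$b_{n,m}=\kappa_{\alpha,\beta}\,\frac{\mathrm B(k-\alpha,n-k)}{(n-1)^\alpha\,\mathrm B(k,n-k)}\cdot\frac{\mathrm B(k-\beta,m-k+1-N)}{m^\beta\,\mathrm B(k,m-k+1)}.$$

The beta function satisfies $\mathrm B(s,t)\sim\Gamma(s)t^{-s}$ as $t\to\infty$, so $b_{n,m}\to1$. Also $U',V'\to0$ in probability, since their means tend to zero.

As $(u,v)\to(0,0)$, the integrand in (5) tends to $p^\alpha q^\beta$ $P$-almost everywhere. If $D_{\alpha,\beta}=\infty$, Fatou's lemma gives $h\to\infty$, and (6) proves the theorem. So assume $D_{\alpha,\beta}<\infty$. It suffices to show that the integrands in (5) are uniformly integrable. Then $h$ is bounded and tends to $D_{\alpha,\beta}$ by Vitali's theorem, and (6) again applies.

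**Uniform integrability.** Discard the convex pieces of $S$ that have volume zero. For $x\in S$ and $r>0$, write $B=\mathcal B(x,r)$ and $A=S\cap\mathcal B(x,r/3)$. Shrink a convex piece containing $x$ toward $x$ by the factor $\min(1,r)/(3+3\operatorname{diam}S)$. The image lies in $A$, so

$$|A|\ge c\min(1,r)^d.\tag{7}$$

We treat the two factors in (5) separately.

*(i) The family $p_u^\alpha$ is uniformly bounded if $p$ is flat, and uniformly integrable if $p^\alpha\in L_1(P)$.*

For $\alpha\ge0$ the family is bounded by hypothesis. For $\alpha<0$ take $r=r_u^p$, which is at most $\operatorname{diam}S$ on $S$. By (7),

$$\frac1{p_u(x)}=\frac{|B|}{P(B)}\le\frac{C|A|}{P(B)}=C\int_SK_r(x,z)\,dz=C\,K_r(1/p)(x).$$

This is bounded if $p$ is flat. If $\alpha\le-1$, Jensen's inequality and $K_r1\le1$ give $p_u^\alpha\le CK_r(p^\alpha)$, and Lemma 4 applies. If $-1<\alpha<0$, Lemma 4 gives $\int p_u^{-1}dP\le C|S|$. So $p_u^\alpha$ is bounded in $L_{1/|\alpha|}(P)$, which suffices because $1/|\alpha|>1$.

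*(ii) The family $(1-v)^Nq_v^\beta$ is uniformly bounded on $S$ if $\beta\ge0$ or $q$ is flat. It is uniformly integrable if $\beta<0$ and $p$ is flat.*

The case $\beta=0$ is trivial. For $\beta>0$, averages over balls of radius at most $1$ centered in $S$ are bounded because $q$ is bounded on bounded sets. Averages over larger balls are at most $1/\bar c$.

For $\beta<0$ take $r=r_v^q$. Markov's inequality and (2) give $1-v\le Cr^{-\varepsilon}$ on $S$, so $|B|/|A|\le C(1-v)^{-d/\varepsilon}$ by (7). Since $q_v\ge Q(A)/|B|$, Jensen's inequality gives

$$(1-v)^Nq_v(x)^\beta\le C\left(\frac{Q(A)}{|A|}\right)^{\beta}\le\frac C{|A|}\int_Aq(z)^\beta\,dz.$$

This is bounded if $q$ is flat. If $p$ is flat, then $dz\le C\,dP$ on $A$, and $P(B)\le C\min(1,r)^d\le C|A|$. The right side is then at most $CK_r(q^\beta)(x)$. Lemma 4 applies, because $\int q^\beta dP\le CD_{\alpha,\beta}<\infty$.

To finish, suppose first that $\beta<0$ and $p$ is flat. Then the first factor is bounded and the second is uniformly integrable. In every other case of the theorem the second factor is bounded. The first is then uniformly integrable, since $p^\alpha\in L_1(P)$: this is either assumed, or follows from $D_{\alpha,\beta}<\infty$ because $\beta=0$ or $q$ is flat. ∎

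### A.3. Proof of Theorem 2

Write $D=D_{\alpha,\beta}$, which is finite since $D^2\le D_{2\alpha,2\beta}$. Apply the continuous mapping theorem in Lemma 3 and integrate over $(x_1,x_2)$. This shows that $(T_1,T_2)$ converges in distribution to two independent copies of

$$Z=\kappa_{\alpha,\beta}\,G^{-\alpha}(G')^{-\beta}\,p(X)^\alpha q(X)^\beta,$$

where $X\sim P$ and $G,G'\sim\mathrm{Gamma}(k,1)$ are independent.

Let $\lambda=\kappa_{\alpha,\beta}^2/\kappa_{2\alpha,2\beta}$. Since $\mathbb EG^{-s}=\Gamma(k-s)/\Gamma(k)$ for $s<k$, we have $\mathbb EZ=D$ and $\mathbb EZ^2=\lambda D_{2\alpha,2\beta}$. By (1), $\mathbb ET_1^2=\lambda\,\mathbb E\widehat D_{2\alpha,2\beta}$. The hypothesis therefore says exactly that $\mathbb ET_1^2\to\mathbb EZ^2<\infty$.

The $T_i$ are exchangeable, and

$$\Big(\frac1n\sum_iT_i\Big)^2=\frac1n\sum_iT_i^2-\frac1{2n^2}\sum_{i\ne j}(T_i-T_j)^2.$$

Hence, for all large $n$ and $m$,

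$$\mathbb E\big[(\widehat D_{\alpha,\beta}-D)^2\big]=\mathbb ET_1^2+D^2-\mathbb E\Big[\frac{n-1}{2n}(T_1-T_2)^2+2DT_1\Big].\tag{8}$$

The variable in the last bracket is nonnegative. By Fatou's lemma, the lower limit of its mean is at least $\operatorname{Var}Z+2D^2=\mathbb EZ^2+D^2$. The first two terms on the right of (8) converge to this same number, so the mean squared error tends to zero. ∎
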